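# Accelerating a large Langevin ensemble by non-reversible interaction: a universal limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami, Sato and Sugiyama (2020) proposed to accelerate $N$ parallel Langevin chains by mixing their gradients through $\alpha J$, where $J$ is skew-symmetric with Frobenius norm at most one. We ask how much acceleration remains when $N$ is large. None remains in the spectral gap, which improves by $O(1/N)$. Nevertheless, when the particles start independently, a simple two-group interaction can raise the decay rate of the entropy per particle by an amount that does not vanish with $N$. This effect has a universal limit. For every smooth dissipative target, in every dimension, no choice of $\alpha$ and $J$ multiplies the non-asymptotic relaxation rate by more than $4.27$. For even or one-dimensional targets the limit is exactly $4$. The proof rests on a new comparison between the Poincaré constant and its restriction to functions whose gradient has mean zero. It requires no convexity.

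## 1. Introduction

Langevin samplers are often run as many parallel chains. Since a gradient is computed for every chain, it is tempting to let each chain use the gradients of the others. Futami et al. (2020) did this with a skew-symmetric matrix $J$ and a strength parameter $\alpha$. Their interaction preserves the product of the target distributions and cannot decrease the spectral gap. They normalized the matrix by $\|J\|_{\rm F}\le1$ and started the particles from a common product law, so that their error bounds per particle do not grow with the ensemble size $N$. They left open the size of the improvement for large $\alpha$, and the choice of $J$.

Under this normalization, the whole ensemble shares a fixed amount of interaction. This suggests a question: *does any acceleration survive as the ensemble grows, and if so, how much?*

Both extreme answers are plausible. The interaction might be diluted until it does nothing. Alternatively, a large $\alpha$ might give arbitrarily large gains on ill-conditioned targets, as it does for a single chain (Lelièvre et al., 2013). We show that the truth is a numerical constant.

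**Our contributions:**

1. We prove that the spectral gap improves by $O(1/N)$ for every fixed $\alpha$ (Theorem 1).
2. We prove a speed limit for all admissible interactions, in terms of a constrained spectral gap of one particle (Theorem 2). We give an explicit, target-independent interaction that attains this limit under an explicit condition (Theorem 3).
3. We show that the constrained gap is at most $4.27$ times the ordinary gap, and at most $4$ times for even or one-dimensional targets (Theorem 4). The resulting acceleration factor $4$ is sharp (Corollary 1).

**Notations:** When no random variable is displayed, $\mathbb E$, $\mathrm{Var}$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the target $\pi$ or its product. Inner products are conjugate-linear in the first argument, the dot product is bilinear, and $|\cdot|$ is the Euclidean norm. The space $L^2_0$ consists of the centered functions in $L^2$. Constants $C$ never depend on $N$.

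## 2. Preliminary

### 2.1. Langevin dynamics

The target is $d\pi\propto e^{-U}dx$ on $\mathbb R^d$. We absorb the inverse temperature into $U$, which only rescales time. We work in continuous time with exact gradients.

**Assumption 1.** *(Smoothness) $U\in C^\infty$ and $\|\nabla^2U\|_{\rm op}\le M$.*

**Assumption 2.** *(Dissipativity) $x\cdot\nabla U(x)\ge m|x|^2-b$ for some $m>0$ and $b\ge0$.*

Let $A=-\Delta+\nabla U\cdot\nabla$. Its form is $\mathcal E(f,g)=\mathbb E[\nabla\bar f\cdot\nabla g]$ on $H^1=H^1(\pi)$, and we write $\mathcal E(f)=\mathcal E(f,f)$. The space $C_c^\infty$ is dense in $H^1$, and $A$ has compact resolvent. Its spectral gap is denoted by $\rho_0$. Integration by parts gives

$$\mathbb E\nabla f=\mathbb E[f\nabla U],\qquad f\in H^1. \tag{1}$$

### 2.2. Entropy and Fisher information

For $\nu=p\pi$, put $\mathrm{KL}(\nu)=\mathbb E[p\log p]$ and $I(\nu)=\mathbb E[|\nabla p|^2/p]$. We use the same notation relative to $\pi^{\otimes N}$. Under our assumptions, a logarithmic Sobolev inequality holds (Cattiaux et al., 2010). Hence, for some $\lambda<\infty$,

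$$\mathrm{KL}(\nu)\le\tfrac\lambda2I(\nu),\qquad W_2^2(\nu,\pi)\le2\lambda\,\mathrm{KL}(\nu). \tag{2}$$

Both inequalities hold for $\pi^{\otimes N}$ with the same $\lambda$ (Bakry et al., 2014). The functionals $\mathrm{KL}$ and $I$ are convex and weakly lower semicontinuous. Each is at least the sum of its values on the one-particle marginals (Carlen, 1991).

We also use the standard entropy balance (see Ambrosio et al., 2008, Chapter 10). Let $\nu_t=p_t\pi$ be the law of a diffusion with noise $\sqrt2\,dw$, Lipschitz drift $-\nabla U+c_t$, and finite initial entropy. Then

$$\mathrm{KL}(\nu_t)-\mathrm{KL}(\nu_0)=\int_0^t\big(-I(\nu_s)+\mathbb E[c_s\cdot\nabla p_s]\big)\,ds. \tag{3}$$

The last term vanishes if $\nabla\cdot(c_s\pi)=0$. It equals $c_s\cdot\int\nabla U\,d\nu_s$ if $c_s$ is constant in space.

Finally, suppose that $(1+u_\varepsilon)\pi$ are probability measures and $u_\varepsilon/\varepsilon\to v$ in $L^2$. Since $0\le(1+u)\log(1+u)-u\le u^2$, dominated convergence gives

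$$\varepsilon^{-2}\,\mathrm{KL}((1+u_\varepsilon)\pi)\to\tfrac12\|v\|^2. \tag{4}$$

## 3. Ensemble sampling

### 3.1. Interacting and naive parallel chains

Write $G(x)=(\nabla U(x^{(1)}),\dots,\nabla U(x^{(N)}))$. The dynamics of Futami et al. (2020) is

$$dX_t=-(\mathrm{Id}+\alpha J_N)G(X_t)\,dt+\sqrt2\,dw_t,\qquad X_0\sim\mu_0^{\otimes N}, \tag{5}$$

with $\alpha\ge0$. The naive parallel chains correspond to $\alpha=0$. We adopt their normalization.

**Assumption 3.** *(Interaction) $J_N\in\mathbb R^{dN\times dN}$ is skew-symmetric and $\|J_N\|_{\rm F}\le1$.*

Let $\nu_t^N$ be the law of $X_t$, and let $h_N(t)=\mathrm{KL}(\nu_t^N)/N$ be the entropy per particle. By (3),

$$h_N(t)=\mathrm{KL}(\mu_0)-\frac1N\int_0^tI(\nu_s^N)\,ds. \tag{6}$$

By (2), this quantity controls the bias of the ensemble average of any $1$-Lipschitz function $f$:

$$\Big|\mathbb E\frac1N\sum_nf(X_t^{(n)})-\int f\,d\pi\Big|^2\le\frac1NW_2^2(\nu_t^N,\pi^{\otimes N})\le2\lambda h_N(t). \tag{7}$$

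To compare interactions, we use the worst-case fraction of a small initial error that remains at time $t$:

$$R(t)=\sup_\chi\ \limsup_{\varepsilon\to0}\ \limsup_{N\to\infty}\frac{h_N(t)}{h_N(0)},\qquad\mu_0=(1+\varepsilon\chi)\pi.$$

Here $\chi$ ranges over the nonzero bounded functions in $L_0^2$. For the naive chains, (4) gives $R(t)=e^{-2\rho_0t}$.

**Definition 1.** *The best non-asymptotic rate $\rho_*$ is the supremum of the numbers $r$ with the following property. For every $c>1$, there are $\alpha$ and a sequence $(J_N)$ satisfying Assumption 3 such that $R(t)\le c\,e^{-2rt}$ for all $t\ge0$.*

Thus $\rho_*/\rho_0\ge1$ measures the acceleration available to a large ensemble.

### 3.2. Proposed interaction

Divide the particles into two groups $\mathcal N_+$ and $\mathcal N_-$ of size $N'=\lfloor N/2\rfloor$. If $N$ is odd, leave one particle uncoupled. For $n\in\mathcal N_\pm$, let

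$$dX_t^{(n)}=-\nabla U(X_t^{(n)})\,dt\mp\frac\theta{N'}\sum_{j\in\mathcal N_\mp}\nabla U(X_t^{(j)})\,dt+\sqrt2\,dw_t^{(n)}. \tag{8}$$

This is (5) with $\|J_N\|_{\rm F}=1$ and $\alpha=\theta\sqrt{2d}$. The groups exchange only their average gradients. The scheme is a mean-field version of the two-replica coupling of Ohzeki & Ichiki (2015).

## 4. Theoretical properties

Assumptions 1–3 are in force throughout.

### 4.1. Spectral gap

Let $\rho(\alpha,N)$ be the smallest real part of an eigenvalue of minus the generator of (5) on $L_0^2(\pi^{\otimes N})$.

**Theorem 1.** *There are $C$ and $N_0$, depending only on $U$ and $\alpha$, such that for all $N\ge N_0$ and all admissible $J_N$,*

$$\rho_0\le\rho(\alpha,N)\le\rho_0+C/N.$$

**Outline of the proof:** Without interaction, $\rho_0$ has multiplicity at least $N$. The expansion for a simple eigenvalue in Futami et al. (2020, Theorem 5) therefore does not apply. We use a determinant to show that all but $O(1)$ of these eigenvalues stay nearby, and that the sum of their displacements is $O(1)$. See Appendix A.

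### 4.2. Arbitrary interactions

The spectral gap does not determine $R(t)$, because a product initial law need not excite the slowest modes at order $N$. The relevant quantity is the *constrained gap*

$$\rho_{\rm c}=\inf\Big\{\frac{\mathcal E(f)}{\mathrm{Var}f}:\ f\in H^1\text{ nonconstant},\ \mathbb E\nabla f=0\Big\}.$$

**Theorem 2.** *For all $\alpha$, $(J_N)$ and $t\ge0$,*

$$\sqrt{R(t)}\ge\frac{2-\rho_{\rm c}t}{2+\rho_{\rm c}t}. \tag{9}$$

*This remains true if the norm bound in Assumption 3 is replaced by $\sup_N\|J_N\|_{\rm op}<\infty$ and $\|J_N\|_{\rm F}=o(\sqrt N)$.*

**Outline of the proof:** The condition $\mathbb E\nabla f=0$ says that translating $\pi$ does not change the mean of $f$ to first order. We show that the interaction has no first-order effect on the ensemble average of such an $f$ either. That average can move only through dissipation, which is limited by (6). See Appendix B.

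### 4.3. Proposed interaction

Let $\bar H=\mathbb E\nabla^2U=\mathbb E[\nabla U\nabla U^\top]$, which is positive definite. Define

$$\rho_{\rm s}=\min\Big\{\frac{\mathbb E|\nabla^2U\,v|^2}{v\cdot\bar Hv}:\ v\text{ an eigenvector of }\bar H\Big\}.$$

The ratio is the Rayleigh quotient of the score component $v\cdot\nabla U$. By Jensen's inequality, $\rho_{\rm s}$ is at least the smallest eigenvalue of $\bar H$.

**Theorem 3.** *Let $0<r<\min(\rho_{\rm c},\rho_{\rm s})$. There are $\theta_0$ and $C$, depending on $U$ and $r$, such that the dynamics (8) with $\theta\ge\theta_0$ satisfies*

$$R(t)\le(1+C/\theta)\,e^{-2rt},\qquad t\ge0. \tag{10}$$

*Moreover, for every initial law with $d\mu_0/d\pi\in L^2$, there is $C'=C'(U,r,\theta,\mu_0)$ such that*

$$\limsup_{N\to\infty}h_N(t)\le C'e^{-2rt},\qquad t\ge0. \tag{11}$$

The initial law in (11) need not be close to $\pi$. By (7), the limiting bias is $O(e^{-rt})$.

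**Outline of the proof:** As $N\to\infty$, the two group densities combine into one complex function. Up to a quadratic remainder, it evolves under $-A+\mathrm i\theta K$, where $K$ is self-adjoint of rank $d$. For large $\theta$, a small correction of the $L^2$ norm decouples the eigenspaces of $K$. The kernel contributes $\rho_{\rm c}$, and the other eigenspaces contribute $\rho_{\rm s}$. See Appendix C.

### 4.4. Comparison with naive parallel chains

It remains to compare $\rho_{\rm c}$ with $\rho_0$. A general linear constraint can raise a spectral gap by an arbitrarily large factor, as orthogonality to the slow mode of a double well shows. The $d$ constraints $\mathbb E\nabla f=0$ cannot.

**Theorem 4.** *In every dimension,*

$$\rho_{\rm c}\le\frac{9+\sqrt{65}}4\,\rho_0<4.27\,\rho_0.$$

*If $d=1$ or $U$ is even, then $\rho_{\rm c}\le4\rho_0$. In addition, if $\sigma^2=\|\mathrm{Cov}(\pi)\|_{\rm op}$ and $\rho_0\sigma^2<1$, then*

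$$\rho_{\rm c}\le\rho_0/(1-\rho_0\sigma^2). \tag{12}$$

**Outline of the proof:** Multiply a first eigenfunction by a plane wave of frequency exactly $\sqrt{\rho_0}$. The product has twice the energy and at least half the variance, and its mean gradient vanishes in the direction of the wave. For even targets, a degree argument finds a direction for which the remaining components also vanish. In general we remove them at a small cost. See Appendix D.

Our main result follows.

**Corollary 1.** *We have*

$$\min(\rho_{\rm c},\rho_{\rm s})\le\rho_*\le\rho_{\rm c}<4.27\,\rho_0.$$

*The supremum of $\rho_*/\rho_0$ over one-dimensional targets equals $4$. So does the supremum over even targets in any fixed dimension.*

*Proof.* The lower bound is (10). If $r$ has the property in Definition 1, then (9) and $c\downarrow1$ give $e^{-rt}\ge(2-\rho_{\rm c}t)/(2+\rho_{\rm c}t)$. Letting $t\downarrow0$ gives $r\le\rho_{\rm c}$. Theorem 4 gives the upper bounds in terms of $\rho_0$, and Proposition 2 below gives sharpness. ∎

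The requirement that the prefactor be close to one is needed only for the exact constant. Taking $t=1/\rho_{\rm c}$ in (9) shows that any estimate $R(t)\le c\,e^{-2rt}$ has $r\le\rho_{\rm c}\log(3\sqrt c)$. Also, $R(t)\le1/2$ requires $t\ge(6-4\sqrt2)/\rho_{\rm c}$, while the naive chains need $(\log2)/(2\rho_0)$. Hence no admissible interaction shortens the half-life of $R$ by more than a factor $4.31$.

## 5. Related work

### 5.1. Comparison with non-reversible and ensemble methods

Hwang et al. (2005) proved that a divergence-free drift cannot decrease the spectral gap. Futami et al. (2020) applied this to (5), and Futami et al. (2021) gave conditions for a strict increase. These results hold at fixed $N$ and do not give a gain that is uniform in $N$. Theorem 1 shows that no such gain exists in the gap under Assumption 3. Theorem 3 obtains one for the error per particle.

For a single chain, Lelièvre et al. (2013) found the optimal linear drift for Gaussian targets. Its gain is unbounded as the condition number grows. Giving every particle its own copy of that drift requires a Frobenius norm of order $\sqrt N$, exactly the order excluded in Theorem 2. Christie et al. (2023) obtain arbitrarily fast convergence from mixing drifts, and Zhu et al. (2026) optimize irreversible drifts after discretization. Nüsken & Pavliotis (2019) and Farell (2026) couple chains through their noise. Such couplings leave each marginal law, and hence the bias, unchanged.

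The use of Rayleigh quotients on the eigenspaces of a strong skew operator comes from Franke et al. (2010). Our passage from convergence of marginals to an entropy bound follows Fournier et al. (2014).

### 5.2. Comparison with known eigenvalue inequalities

The constraint $\mathbb E\nabla f=0$ is familiar in convex geometry, where it yields *improved* Poincaré inequalities for log-concave measures (Cordero-Erausquin et al., 2004; Klartag, 2009; Barthe & Cordero-Erausquin, 2013; Barthe & Klartag, 2019). Theorem 4 limits how large any such improvement can be. The closest upper bound that we know is the dimension count used by Barthe & Klartag (2019). It bounds $\rho_{\rm c}$ by the $(d+1)$-th nonzero eigenvalue, which can be arbitrarily larger than $\rho_0$.

Sharp eigenvalue ratios are known for one-dimensional Schrödinger operators with nonnegative potential, where the constant is also $4$ (Ashbaugh & Benguria, 1989), and for convex Neumann domains (Tang & Zhang, 2026). Theorem 4 needs neither a sign condition nor convexity. Multiplying an eigenfunction by a simple function goes back to Payne et al. (1956), and plane-wave multipliers appear in Harrell & Stubbe (2011).

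## 6. Examples

**Gaussian targets.** By (1), the constraint removes exactly the linear Hermite modes. Hence $\rho_{\rm c}=2\rho_0$, and the acceleration is at most $2$ whatever the condition number. Here $\rho_{\rm s}=\rho_0$, so Theorem 3 gives no gain.

**Strongly log-concave targets.** In this class, a slowest mode that is Gaussian is the only case in which Theorem 3 gives no gain.

**Proposition 1.** *Suppose that $\nabla^2U\succeq m_0\mathrm{Id}$ with $m_0>0$. Then $\min(\rho_{\rm c},\rho_{\rm s})>\rho_0$, unless $\pi$ has an independent Gaussian factor of variance $1/\rho_0$ along some direction.*

**Metastable targets.** Replace a double-well potential $U$ by $\beta U$ and let $\beta\to\infty$. Then $\rho_0\to0$, while $\sigma^2\le(b+d/\beta)/m$. By (12), $\rho_*/\rho_0\to1$.

**Nearly uniform targets.** These are the extremal case.

**Proposition 2.** *In every dimension there are even convex potentials $U_j$ satisfying Assumptions 1 and 2 for which $\min(\rho_{\rm c},\rho_{\rm s})/\rho_0\to4$.*

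Both propositions are proved in Appendix E.

## 7. Conclusion

A Frobenius-bounded interaction leaves the spectral gap of a large ensemble essentially unchanged. It can still accelerate convergence from independent starting points, and the largest possible factor lies between $4$ and $4.27$. Two groups that exchange their mean gradients suffice to approach $4$.

We have not determined whether $4$ is the exact limit for asymmetric targets in dimension $d\ge2$. Our speed limit also does not constrain long-time exponents with unrestricted prefactors, and we have not analyzed the discretization cost of a large $\alpha$.

## A. Proof of Theorem 1

By integration by parts, minus the generator of (5) is associated with the form $\mathcal E+\mathcal V$ on $H^1(\pi^{\otimes N})$, where

$$\mathcal V(g,f)=\alpha\,\mathbb E[\nabla f\cdot J_N\nabla\bar g].$$

The form $\mathcal V$ is bounded on $H^1$ and skew-Hermitian. Thus the real part of an eigenvalue is the Rayleigh quotient of its eigenfunction, which is at least $\rho_0$ by tensorization.

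**Reduction to a matrix.** We use the standard Schur complement construction. Let $\phi_1,\dots,\phi_p$ be a real orthonormal basis of the $\rho_0$-eigenspace of $A$. The functions $\phi_l(x^{(n)})$ form an orthonormal basis $s_1,\dots,s_{pN}$ of the $\rho_0$-eigenspace of the naive chains. Let $\mathcal R$ consist of the centered $H^1$ functions orthogonal to this space. On $\mathcal R$ we have $\mathcal E(g)\ge(\rho_0+2\delta)\|g\|^2$, where $\delta>0$ is independent of $N$.

Put $b_j=\alpha\|J_N\nabla s_j\|$. Each $\nabla s_j$ is supported in one block of coordinates, so

$$|\mathcal V(g,s_j)|\le b_j\,\mathcal E(g)^{1/2},\qquad\sum_jb_j^2\le\alpha^2p\rho_0\|J_N\|_{\rm F}^2\le C.$$

For complex $|w|<\delta$, the form $\mathcal E+\mathcal V-(\rho_0+w)\langle\cdot,\cdot\rangle$ is coercive on $\mathcal R$, uniformly in $N$ and $w$. The Lax–Milgram theorem gives $r_j(w)\in\mathcal R$, holomorphic in $w$, with $\mathcal E(r_j)^{1/2}\le Cb_j$ and

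$$(\mathcal E+\mathcal V)(g,r_j)-(\rho_0+w)\langle g,r_j\rangle=-\mathcal V(g,s_j),\qquad g\in\mathcal R. \tag{13}$$

Define $T(w)_{lj}=\mathcal V(s_l,s_j+r_j(w))$. If $T(w)c=wc$ with $c\ne0$, then $\sum_jc_j(s_j+r_j)$ is an eigenfunction with eigenvalue $\rho_0+w$. This follows by testing against the $s_l$ and against $\mathcal R$.

The matrix $(\mathcal V(s_l,s_j))$ has zero diagonal. By Bessel's inequality, its squared Frobenius norm is at most $\rho_0\sum_jb_j^2$. Also, $|\mathcal V(s_l,r_j)|\le Cb_lb_j$. Therefore

$$|\mathrm{Tr}\,T(w)|+\|T(w)\|_{\rm F}\le C. \tag{14}$$

For $s=\sum c_js_j$ and $r=\sum c_jr_j$, equation (13) gives

$$\mathrm{Re}\,c^*T(w)c=-\mathrm{Re}\,\mathcal V(r,s)=\mathcal E(r)-(\rho_0+\mathrm{Re}\,w)\|r\|^2\ge0. \tag{15}$$

**Counting zeros.** Let $D_N(w)=\det(\mathrm{Id}-T(w)/w)$ for $0<|w|<\delta$. Applying $x\le e^{x-1}$ to squared singular values gives, for any square matrix $B$,

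$$|\det(\mathrm{Id}-B)|\le\exp\big(-\mathrm{Re}\,\mathrm{Tr}B+\tfrac12\|B\|_{\rm F}^2\big).$$

By (14), the functions $D_N$ are locally bounded on the punctured disc, uniformly in $N$ and $J_N$. By (15), $|D_N(w)|\ge1$ for real $w<0$.

Suppose that $N(\rho(\alpha,N)-\rho_0)\to\infty$ along some sequence with $N\to\infty$. By Montel's theorem, a subsequence of $D_N$ converges locally uniformly to a function $D\not\equiv0$. Choose a circle centered at $0$ on which $D$ has no zero. The integrals of $D_N'/D_N$ and $wD_N'/D_N$ over this circle stay bounded.

The function $\det(w\,\mathrm{Id}-T(w))=w^{pN}D_N(w)$ is holomorphic in the full disc. By the argument principle, it has $pN+O(1)$ zeros inside the circle, and their sum is $O(1)$. Every zero has real part at least $\rho(\alpha,N)-\rho_0$. Hence $(pN+O(1))(\rho(\alpha,N)-\rho_0)\le O(1)$, a contradiction. ∎

## B. Proof of Theorem 2

Choose a real function $f$, equal to a constant plus an element of $C_c^\infty$, with

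$$\mathbb Ef=0,\qquad\mathbb Ef^2=1,\qquad\mathbb E\nabla f=0.$$

We may take $\rho:=\mathcal E(f)$ arbitrarily close to $\rho_{\rm c}$, because a dense subspace meets a closed subspace of finite codimension in a dense set.

Start from $\mu_0=(1+\varepsilon f)\pi$ with $\varepsilon>0$ small. By (4) and (6), $h_N(s)\le h_N(0)=(\frac12+o(1))\varepsilon^2$. Constants below may depend on $U$, $f$, $\alpha$, $t$ and $\sup_N\|J_N\|_{\rm op}$.

Let $\bar\nu_s$ be the average of the one-particle marginals of $\nu_s^N$, so that $\mathrm{KL}(\bar\nu_s)\le h_N(s)$. Put $a(s)=\int f\,d\bar\nu_s$. Then $a(0)=\varepsilon$, and Pinsker's inequality gives

$$|a(s)|\le C\varepsilon,\qquad\int|\nabla f|^2d\bar\nu_s\le\rho+C\varepsilon.$$

With $a=a(t)$, the variational formula for entropy gives $h_N(t)\ge a^2-\log\mathbb Ee^{af}\ge a^2/2-C|a|^3$. Hence

$$a(t)\le(1+C\varepsilon)\sqrt{2h_N(t)}. \tag{16}$$

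Let $P(x)=(\nabla f(x^{(1)}),\dots,\nabla f(x^{(N)}))$ and $p_s=d\nu_s^N/d\pi^{\otimes N}$. Itô's formula and integration by parts give

$$a(t)=\varepsilon-\frac1N\int_0^t\mathbb E[P\cdot\nabla p_s]\,ds-\frac\alpha N\int_0^t\mathbb E[P(X_s)\cdot J_NG(X_s)]\,ds. \tag{17}$$

By Cauchy–Schwarz and (6), the middle term has absolute value at most

$$\sqrt{t(\rho+C\varepsilon)\,(h_N(0)-h_N(t))}.$$

For the last term, use (2) to couple $X_s$ with $Y\sim\pi^{\otimes N}$ so that $\mathbb E|X_s-Y|^2\le CN\varepsilon^2$. Write $\delta P=P(X_s)-P(Y)$ and $\delta G=G(X_s)-G(Y)$. Both have second moment at most $CN\varepsilon^2$.

The vector $P(Y)$ has independent, identically distributed, centered blocks. This is where we use $\mathbb E\nabla f=0$. The same holds for $G(Y)$. Their covariance matrices are therefore bounded uniformly in $N$, and

$$\mathbb E|J_NP(Y)|^2+\mathbb E|J_NG(Y)|^2\le C\|J_N\|_{\rm F}^2.$$

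Now expand

$$P(X_s)\cdot J_NG(X_s)=P(Y)\cdot J_NG(Y)+\delta P\cdot J_NG(Y)-J_NP(Y)\cdot\delta G+\delta P\cdot J_N\delta G.$$

The first term has mean zero, by integration by parts and skew-symmetry. The last term of (17) is thus bounded by $C\varepsilon(N^{-1/2}\|J_N\|_{\rm F}+\varepsilon)$.

Combine these bounds with (16) and divide by $\varepsilon$. Every limit point $q\in[0,1]$ of $\sqrt{h_N(t)/h_N(0)}$, as $N\to\infty$ and $\varepsilon\to0$, satisfies

$$1-q\le\sqrt{\rho t(1-q^2)/2}.$$

This implies $q\ge(2-\rho t)/(2+\rho t)$. Letting $\rho\downarrow\rho_{\rm c}$ completes the proof. ∎

## C. Proof of Theorem 3

### C.1. The large-ensemble limit

Consider the McKean–Vlasov system

$$dY_t^\pm=-\nabla U(Y_t^\pm)\,dt\mp\theta g_t^\mp\,dt+\sqrt2\,dw_t^\pm,\qquad g_t^\pm=\mathbb E\nabla U(Y_t^\pm),$$

with $Y_0^\pm\sim\mu_0$. It is well posed because $\nabla U$ is Lipschitz. Let $\mu_t^\pm$ be the law of $Y_t^\pm$.

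Couple each particle in $\mathcal N_\pm$ to an independent copy of $Y^\pm$, using the same initial point and noise. The empirical mean gradients of the copies have variance $O(1/N)$. Gronwall's inequality then bounds the mean squared coupling error of each particle by $C_t/N$ (Sznitman, 1991). In particular, the marginal laws converge weakly to $\mu_t^\pm$.

Let $\bar h(t)=\frac12(\mathrm{KL}(\mu_t^+)+\mathrm{KL}(\mu_t^-))$. In (3), the two interaction terms are $-\theta g^-\cdot g^+$ and $\theta g^+\cdot g^-$. They cancel, so

$$\bar h(t)=\mathrm{KL}(\mu_0)-\frac12\int_0^t\big(I(\mu_s^+)+I(\mu_s^-)\big)\,ds.$$

Compare this with (6). Superadditivity and lower semicontinuity of $I$, together with Fatou's lemma, give

$$\limsup_Nh_N(t)\le\bar h(t). \tag{18}$$

Since $\nabla U$ is $M$-Lipschitz and has mean zero under $\pi$, (2) also gives

$$|g_t|^2:=|g_t^+|^2+|g_t^-|^2\le4\lambda M^2\bar h(t)\le4\lambda M^2e^{-2t/\lambda}\,\mathrm{KL}(\mu_0). \tag{19}$$

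Write $\mu_t^\pm=(1+u_t^\pm)\pi$ and $u=u^++\mathrm iu^-$. Given the bounded functions $g^\pm$, the densities solve linear parabolic equations with a bounded additional drift. Thus $u$ is continuous in $L_0^2$, with $u\in L^2_{\rm loc}(H^1)$ and $\dot u\in L^2_{\rm loc}(H^{-1})$. This justifies the energy computations below.

Define $Kf=\nabla U\cdot\mathbb E[f\nabla U]$. By (1), the Fokker–Planck equations become

$$\dot u=-Au+\mathrm i\theta Ku+Q, \tag{20}$$

where $\langle\psi,Q\rangle=-\theta g^-\cdot\mathbb E[u^+\nabla\bar\psi]+\mathrm i\theta g^+\cdot\mathbb E[u^-\nabla\bar\psi]$. In particular,

$$|\langle\psi,Q\rangle|\le\theta|g_t|\,\|u\|\,\mathcal E(\psi)^{1/2}. \tag{21}$$

### C.2. A corrected norm

The operator $K$ is self-adjoint and has rank $d$. By (1), its kernel in $H^1$ consists of the functions with $\mathbb E\nabla f=0$. Also, $K(v\cdot\nabla U)=(\bar Hv)\cdot\nabla U$. Hence every eigenfunction of $K$ in $H^1\cap L_0^2$ has Rayleigh quotient at least $\min(\rho_{\rm c},\rho_{\rm s})$.

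Let $\Pi_\omega$ be the finitely many eigenprojections of $K$ on $L_0^2$, including $\omega=0$. They preserve $H^1$, because the components of $\nabla U$ belong to $H^1$.

Fix $r<r'<\min(\rho_{\rm c},\rho_{\rm s})$ and put $A_L=\min(A,L)$. We claim that, for some $L$,

$$B:=\sum_\omega\Pi_\omega A_L\Pi_\omega\ge r'\quad\text{on }L_0^2. \tag{22}$$

Otherwise, along a sequence $L\to\infty$, one eigenspace of $K$ contains unit vectors $f_L$ with $\langle f_L,A_Lf_L\rangle<r'$. For $L'\le L$, the part of $f_L$ above spectral level $L'$ of $A$ has squared norm at most $r'/L'$. Since $A$ has compact resolvent, a subsequence converges in $L^2$. Its limit is a unit eigenfunction $f$ of $K$ with $\langle f,A_{L'}f\rangle\le r'$ for every $L'$. Thus $\mathcal E(f)\le r'$, a contradiction.

Fix such an $L$, and define the usual averaging corrector

$$S=2\mathrm i\sum_{\omega\ne\omega'}\frac{\Pi_\omega A_L\Pi_{\omega'}}{\omega-\omega'},\qquad\Phi(u)=\|u\|^2+\theta^{-1}\langle u,Su\rangle.$$

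The operator $S$ is self-adjoint, has finite rank, and has range in $H^1$. It is therefore bounded from $L_0^2$ to $H^1$. Moreover, $\mathrm i(SK-KS)=2(A_L-B)$. Equation (20) gives

$$\dot\Phi=-2\mathcal E(u)+2\langle u,(A_L-B)u\rangle-\frac2\theta\mathrm{Re}\,\mathcal E(Su,u)+2\,\mathrm{Re}\langle u+\theta^{-1}Su,Q\rangle.$$

Suppose that $\theta\ge1$ and $|g_t|\le\theta^{-2}$. By (21) and the Poincaré inequality, the last two terms total at most $2C\theta^{-1}\mathcal E(u)$, with $C$ independent of $\theta$. For $\theta\ge C$, the bounds $\mathcal E(u)\ge\langle u,A_Lu\rangle$ and (22) yield

$$\dot\Phi\le-2(r'-CL/\theta)\|u\|^2.$$

Since $\Phi(u)=(1+O(1/\theta))\|u\|^2$, we get $\dot\Phi\le-2r\Phi$ for large $\theta$. Consequently, if $|g_s|\le\theta^{-2}$ for all $s\ge t_0$, then

$$\|u_t\|^2\le(1+C/\theta)\,e^{-2r(t-t_0)}\|u_{t_0}\|^2,\qquad t\ge t_0. \tag{23}$$

### C.3. Completion of the proof

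By (19), a finite $t_0$ always exists. We have $\bar h(t)\le\|u_t\|^2/2$, and $\bar h(t)\le\mathrm{KL}(\mu_0)$ for $t\le t_0$. Thus (18) and (23) prove (11).

If $\mu_0=(1+\varepsilon\chi)\pi$ with $\varepsilon$ small, we may take $t_0=0$. Then $|g_t|$ and $\|u_t\|$ are $O(\varepsilon)$, so $Q=O(\varepsilon^2)$ in $H^{-1}$. Let $v$ solve $\dot v=-Av+\mathrm i\theta Kv$ with $v_0=(1+\mathrm i)\chi$. The energy estimate for the difference gives $\frac d{dt}\|u/\varepsilon-v\|^2\le O(\varepsilon^2)$. Hence $u_t/\varepsilon\to v_t$ in $L^2$. By (4) and (23),

$$\frac{\bar h(t)}{\bar h(0)}\to\frac{\|v_t\|^2}{\|v_0\|^2}\le(1+C/\theta)e^{-2rt}.$$

Together with (18), this proves (10). ∎

## D. Proof of Theorem 4

Translate and rescale so that $\mathbb Ex=0$ and $\rho_0=1$. Let $\phi$ be a real first eigenfunction with $\mathbb E\phi=0$ and $\mathbb E\phi^2=\mathcal E(\phi)=1$. Thus

$$\mathbb E[\nabla\phi\cdot\nabla\psi]=\mathbb E[\phi\psi],\qquad\psi\in H^1. \tag{24}$$

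Complex trial functions are allowed in the definition of $\rho_{\rm c}$, since their real and imaginary parts satisfy the constraint separately.

### D.1. The trial function

For a unit vector $k$, write $\partial_k=k\cdot\nabla$ and $\nabla_\perp=\nabla-k\partial_k$. Put

$$\zeta=e^{\mathrm ik\cdot x},\qquad f=\phi\zeta,\qquad Z=(\phi+\mathrm i\partial_k\phi)\zeta,\qquad\tau=\mathbb E|\nabla_\perp\phi|^2\in[0,1].$$

Since $\nabla f=(\nabla\phi+\mathrm ik\phi)\zeta$, we have $\mathbb E|f|^2=1$ and $\mathcal E(f)=2$. Taking $\psi=\zeta$ in (24) gives $\mathrm i\,\mathbb E[\zeta\partial_k\phi]=\mathbb Ef$. It follows that

$$z:=\mathbb E\nabla f=\mathbb E[\zeta\nabla_\perp\phi],\qquad\mathbb EZ=2\,\mathbb Ef.$$

In particular, $k\cdot z=0$. Because $\mathbb E|Z|^2=2-\tau$, we obtain

$$\mathrm{Var}f=1-\tfrac14|\mathbb EZ|^2=\tfrac12+\tfrac\tau4+\tfrac14\mathrm{Var}Z. \tag{25}$$

If $z=0$, then $f$ is admissible and $\rho_{\rm c}\le4$. This always happens when $d=1$.

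### D.2. Even targets

Let $d\ge2$ and let $U$ be even. We may choose $\phi$ even or odd. If it is even, then $\mathbb E\nabla\phi=0$ and $\rho_{\rm c}=1$. If it is odd, then $\nabla\phi$ is even, so

$$z(k)=(\mathrm{Id}-kk^\top)\,\mathbb E[\cos(k\cdot x)\nabla\phi].$$

This is a continuous real tangent field on $\mathbb S^{d-1}$ with $z(-k)=z(k)$.

Suppose that it never vanishes. Then $z/|z|$ is a self-map of the sphere that is pointwise orthogonal to the identity. It is therefore homotopic to the identity and has degree one. But an even self-map has even degree: after an even smooth approximation, the preimages of a regular value come in antipodal pairs. Hence $z(k)=0$ for some $k$, and $\rho_{\rm c}\le4$.

### D.3. General targets

Let $a=\mathbb E\nabla\phi$, and choose $k$ so that $a$ is a multiple of $k$. Then $\mathbb E\nabla_\perp\phi=0$ and $|a|^2\le1-\tau$. We use two trial functions.

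**First trial function.** Put $\ell(x)=z\cdot x$. Then $f-\ell$ is admissible, and $\mathcal E(f-\ell)=2-|z|^2$. Taking $\psi=\bar\ell\zeta$ in (24), and using $k\cdot z=0$, gives

$$|z|^2+\mathrm i\,\mathbb E[\bar\ell\zeta\,\partial_k\phi]=\mathbb E[\bar\ell f].$$

Equivalently, $2\,\mathbb E[\bar\ell f]=|z|^2+\mathbb E[\bar\ell Z]$. Combining this with (25), we get

$$\mathrm{Var}(f-\ell)=\tfrac12+\tfrac\tau4-|z|^2+\mathrm{Var}(Z/2-\ell). \tag{26}$$

Next we bound $z$. For any real $c$, the variance of $\sin(k\cdot x+c)$ is at most $\mathbb E\sin^2(k\cdot x+c)$. By the Poincaré inequality, it is also at most $\mathbb E\cos^2(k\cdot x+c)$. So it is at most $1/2$.

For a real centered function $\xi$, there is $c$ such that $|\mathbb E[\xi\zeta]|=\mathbb E[\xi\sin(k\cdot x+c)]$. Hence $|\mathbb E[\xi\zeta]|^2\le\|\xi\|^2/2$. Summing over the components of $\nabla_\perp\phi$ gives $|z|^2\le\tau/2$. By (26),

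$$\rho_{\rm c}\le\frac{2-|z|^2}{\frac12+\frac\tau4-|z|^2}\le\frac{8-2\tau}{2-\tau}, \tag{27}$$

where the last step uses that the middle expression increases with $|z|^2$.

**Second trial function.** If $|a|<1$, put $\psi=\phi-a\cdot x$. It is admissible, and $\mathcal E(\psi)=1-|a|^2$. By (24), $\mathbb E[\phi\psi]=1-|a|^2$, so $\mathrm{Var}\,\psi\ge(1-|a|^2)^2$. Therefore

$$\rho_{\rm c}\le\frac1{1-|a|^2}. \tag{28}$$

In particular, $\rho_{\rm c}\le1/\tau$ whenever $\tau>0$.

The bound (27) increases with $\tau$, while $1/\tau$ decreases. They agree at $\tau=(9-\sqrt{65})/4$, where their common value is $(9+\sqrt{65})/4$. This proves the general bound.

Finally, (24) gives $a=\mathbb E[\phi x]$, so $|a|^2\le\sigma^2$. Substituting this in (28) and undoing the scaling gives (12). ∎

## E. Proofs for the examples

### E.1. Proof of Proposition 1

The bound on $\rho_{\rm c}$ is the argument of Cordero-Erausquin et al. (2004). For $\psi\in C_c^\infty$, Bochner's formula and the Poincaré inequality give

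$$\|A\psi\|^2=\mathbb E\|\nabla^2\psi\|_{\rm F}^2+\mathbb E[\nabla\psi\cdot\nabla^2U\,\nabla\psi]\ge(\rho_0+m_0)\,\mathbb E|\nabla\psi-\mathbb E\nabla\psi|^2.$$

If $f$ is real and $\mathbb E\nabla f=0$, it follows that

$$\langle f,A\psi\rangle=\mathbb E[\nabla f\cdot(\nabla\psi-\mathbb E\nabla\psi)]\le\Big(\frac{\mathcal E(f)}{\rho_0+m_0}\Big)^{1/2}\|A\psi\|.$$

Since $C_c^\infty$ is a core for $A$, the functions $A\psi$ are dense in $L_0^2$. Hence $\rho_{\rm c}\ge\rho_0+m_0$.

Now let $\bar Hv=\omega v$ with $|v|=1$. By (1), Cauchy–Schwarz and the Poincaré inequality,

$$1=\mathrm{Cov}(v\cdot x,\,v\cdot\nabla U)\le\sqrt{\omega/\rho_0}.$$

Thus $\mathbb E|\nabla^2U\,v|^2/\omega\ge\omega\ge\rho_0$. Equality throughout forces $\nabla^2U\,v\equiv\rho_0v$, which gives the stated Gaussian factor. ∎

### E.2. Proof of Proposition 2

First let $d=1$, and let $a$ be the first positive zero of the cosine. Choose a smooth even convex function $V\ge0$ that vanishes exactly on $[-a,a]$ and has $V''=1$ outside a compact set. Put $U_j=jV$. The corresponding targets $\pi_j$ converge in total variation to the uniform law on $[-a,a]$. The trial function $\sin x$ gives $\limsup_j\rho_0\le1$.

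Next, $\mathbb E|U_j'|=2/\int e^{-U_j}\to1/a$, and $U_j'$ vanishes on $[-a,a]$. Therefore

$$\rho_{\rm s}\ge\bar H=\mathbb E(U_j')^2\ge\frac{(\mathbb E|U_j'|)^2}{\pi_j(|x|>a)}\to\infty.$$

To bound $\rho_{\rm c}$, let $f_j$ be a constrained minimizer with mean zero and variance one. By Theorem 4, $\mathcal E(f_j)$ is bounded. Any subsequence therefore has a further subsequence that converges to some $f$, weakly in $H^1(-a,a)$ and uniformly on $[-a,a]$.

We check that the tails are negligible. Put $\delta_j=\int_a^\infty e^{-U_j}$, which tends to zero. By convexity, $\int_x^\infty e^{-U_j}\le\delta_je^{-U_j(x)}$ for $x\ge a$. With $q=f_j-f_j(a)$, Fubini's theorem gives

$$\int_a^\infty q^2e^{-U_j}\le2\delta_j\int_a^\infty|qq'|e^{-U_j}.$$

By Cauchy–Schwarz, $\int_a^\infty q^2e^{-U_j}\le4\delta_j^2\int_a^\infty(f_j')^2e^{-U_j}\to0$. The left tail is treated in the same way. Hence the tails contribute $o(1)$ to $\mathbb Ef_j$ and $\mathbb Ef_j^2$. By Cauchy–Schwarz, they also contribute $o(1)$ to $\mathbb Ef_j'$.

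Thus $f$ has mean zero and variance one under the uniform law, and $f(a)=f(-a)$. The lowest nonconstant periodic modes on this interval are $\sin2x$ and $\cos2x$, so the energy of $f$ is at least $4$. Lower semicontinuity gives $\liminf_j\rho_{\rm c}\ge4$. Together with Theorem 4, this proves the proposition for $d=1$.

For $d\ge2$, use the potential $U_j(x_1)+\frac52(x_2^2+\dots+x_d^2)$. For large $j$, its gap is that of $U_j$, and $\rho_{\rm s}\ge5$. Split an admissible function into its average over $x_2,\dots,x_d$ and the remainder. The two parts are orthogonal in both variance and energy. The first is admissible for $U_j$, and the second has Rayleigh quotient at least $5$. Hence $\rho_{\rm c}\ge\min(\rho_{\rm c}(U_j),5)$, and Theorem 4 again gives the limit $4$. ∎
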